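# Strong convergence and sharp evaluation bounds for variational inequality and fixed point problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of a variational inequality for a monotone Hölder continuous operator and a fixed point problem for a fixed-point closed Bregman demigeneralized mapping. The space is a reflexive Banach space, and the Bregman function is strongly coercive, Fréchet differentiable, and bounded and totally convex on bounded sets. We give an extragradient-type method that converges strongly to the Bregman projection of a given point onto the solution set. If the operator is $L$-Lipschitz and the function is strongly convex on bounded sets, the method reaches variational inequality residual $\varepsilon$ and Bregman fixed point residual $\delta$ with $O(\delta^{-2}+L/(\varepsilon\delta))$ evaluations. We prove that, in every infinite-dimensional space of this kind, no deterministic method has a better worst-case order. As a consequence, the $O(1/N)$ residual rate of Halpern's iteration cannot be extended by any deterministic method to common fixed points of two nonexpansive mappings on an infinite-dimensional Hilbert space.

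**Keywords** Bregman distance · Bregman demigeneralized mapping · Monotone operator · Extragradient method · Oracle complexity

**Mathematics Subject Classification** 47H09 · 47J25 · 65K15 · 90C60

## 1 Introduction

The theory of variational inequalities, developed by Lions and Stampacchia [17], covers constrained minimization, saddle point and equilibrium problems. Further constraints are often described as fixed points of a mapping, and many algorithms converge strongly to a common solution of the two problems. This paper asks how quickly such an algorithm can make both errors small.

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. We write $\iota_C$ for the indicator function of $C$ and $N_C=\partial\iota_C$ for its normal cone. An operator $A:C\to E^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. We put
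$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$

The Bregman distance of a differentiable convex function $f:E\to\mathbb R$ is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. It satisfies
$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle.\tag{1.1}$$
The function $f$ is called

1. *strongly coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
2. *totally convex on bounded sets* if $v_f(B,t):=\inf\{D_f(y,x):x\in B,\ \|y-x\|\ge t\}>0$ for every bounded $B$ and every $t>0$;
3. *strongly convex on bounded sets* if on each bounded set $D_f(y,x)\ge\alpha\|y-x\|^2$ for some $\alpha>0$.

**Definition 1.1** (see [1]). Let $\eta<1$. A mapping $T:C\to E$ with fixed point set $F(T)\neq\emptyset$ is *$(\eta,0)$-Bregman demigeneralized* if
$$\langle\nabla f(x)-\nabla f(Tx),x-q\rangle\ge(1-\eta)D_f(x,Tx)\qquad\forall x\in C,\ q\in F(T).\tag{1.2}$$

Increasing $\eta$ weakens (1.2), so we may assume $\eta\in[0,1)$. By (1.1), the case $\eta=0$ means $D_f(q,Tx)\le D_f(q,x)$. We call $T$ *fixed-point closed* if $x_n\to z$ and $Tx_n\to z$ imply $Tz=z$. This holds if $T$ is continuous, and also if $I-T$ is demiclosed at zero.

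**Definition 1.2.** The residuals of $y\in C$ are
$$r_A(y)=\operatorname{dist}\big(0,Ay+N_C(y)\big),\qquad r_T(y)=\frac{2D_f(y,Ty)}{\|\nabla f(y)-\nabla f(Ty)\|},$$
with $r_T(y)=0$ if $Ty=y$. We call $y$ an *$(\varepsilon,\delta)$-solution* if $r_A(y)\le\varepsilon$ and $r_T(y)\le\delta$.

In a Hilbert space with $f=\frac12\|\cdot\|^2$ we have $r_T(y)=\|y-Ty\|$. In general, $(1-\eta)r_T(y)/2$ is the distance from $y$ to the half-space in which (1.2), applied at $y$, places $F(T)$.

The extragradient method is due to Korpelevich [13]. Censor, Gibali and Reich [7] replaced its second projection by a projection onto a half-space, and Kraikaew and Saejung [14] obtained strong convergence by adding a Halpern step. Ali, Ugwunnadi, Lawan and Khan [1] studied the Bregman scheme
$$\begin{cases}
w_n=\nabla f^*\big((1-\sigma_n)\nabla f(x_n)+\sigma_n\nabla f(x_{n-1})\big),\\
y_n=P^f_C\nabla f^*(\nabla f(w_n)-\lambda Aw_n),\\
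T_n=\{z:\langle\nabla f(w_n)-\lambda Aw_n-\nabla f(y_n),z-y_n\rangle\le0\},\\
z_n=P^f_{T_n}\nabla f^*(\nabla f(w_n)-\lambda Ay_n),\\
v_n=\nabla f^*\big((1-\alpha_n)\nabla f(z_n)+\alpha_n\nabla f(Tz_n)\big),\\
x_{n+1}=\nabla f^*\big(\delta_n\nabla f(x_n)+\beta_n\nabla f(v_n)+\gamma_n\nabla f(u)\big),
\end{cases}\tag{1.3}$$
where $f^*$ is the conjugate of $f$ and $P^f$ is the Bregman projection. Their Theorem 3.3 states that $x_n\to P^f_\Omega u$, where $\Omega=F(T)\cap VI(C,A)$, for monotone Lipschitz $A$ and Bregman demigeneralized $T$. Its proof also uses strong convexity of $f$, the restriction $\eta\le0$, and demiclosedness of $I-T$. Some closedness assumption is needed; see Example 5.1.

Other work has widened the class of problems. Jolaoso, Shehu and Cho [12] treat pseudomonotone operators with adaptive steps. Maluleka et al. [18] include split fixed point constraints. Uba [30] treats countable families of closed mappings, using exact resolvents. These results are qualitative.

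Much is known about rates for each problem separately. In a Hilbert space, $N$ evaluations give residual $O(1/N)$ for one nonexpansive mapping [16, 26] or one monotone Lipschitz variational inequality [6, 32], and this order is optimal [23, 32]. Non-Euclidean bounds appear in [8, 19]. For the common problem in a Hilbert space, the usual Fejér argument gives $O(N^{-1/2})$ for both residuals at the best iterate. Upper bounds that trade one error against another are known for bilevel variational inequalities [27], with different error measures. To our knowledge, the complexity of the common problem has not been determined, even in Hilbert spaces.

We work under the following assumptions.

- **(A1)** $f:E\to\mathbb R$ is convex, strongly coercive and Fréchet differentiable, and it is bounded and totally convex on bounded sets.
- **(A2)** For some $s\ge2$ and $\kappa\in(0,1]$, the function $h=\frac1s\|\cdot\|^s$ satisfies $h(y)\ge h(x)+\langle j,y-x\rangle+\kappa h(y-x)$ for all $x,y\in E$ and $j\in\partial h(x)$.
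- **(A3)** $A:C\to E^*$ is monotone, and $\|Ax-Ay\|\le L\|x-y\|^\nu$ on $C$ for some $L>0$ and $\nu\in(0,1]$.
- **(A4)** $T:C\to E$ is fixed-point closed and $(\eta,0)$-Bregman demigeneralized with $\eta\in[0,1)$, and $\Omega=F(T)\cap VI(C,A)\ne\emptyset$.

Assumption (A1) follows from the hypotheses of [1]. It implies (A2) after an equivalent renorming (Lemma 2.2). Our results are as follows.

1. Under (A1)–(A4), our method converges strongly to $P^f_\Omega u$ without knowing $L$. If $D_f(y,x)\ge\alpha\|y-x\|^s$ on a suitable bounded set, it finds an $(\varepsilon,\delta)$-solution with $O\big(\delta^{-s}+(L/(\varepsilon\delta))^{s/(1+\nu)}\big)$ evaluations (Theorem 3.5).
2. For Lipschitz $A$ and $f$ strongly convex on bounded sets, this bound is $O(\delta^{-2}+L/(\varepsilon\delta))$. It is optimal among deterministic methods in every infinite-dimensional space of this kind (Theorem 3.9 and Corollary 3.10). Thus the rates
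$$r_A=O(N^{-a}),\qquad r_T=O(N^{-(1-a)})$$
are attainable together for each $a\in[\frac12,1)$, and neither worst-case exponent can be raised while the other is kept.
3. For common fixed points of two nonexpansive mappings on an infinite-dimensional Hilbert space, the deterministic complexity has order $1/(\varepsilon\delta)$ (Theorem 4.1).
4. In $\ell_p$, $1<p\le2$, with $f=\frac1p\|\cdot\|^p$, Lipschitz $A$ and the residual $\|y-Ty\|$, it has order $\varepsilon^{-1}\delta^{-2/p}$ for $\varepsilon\le\delta^{2/p}$ (Theorem 4.2).

The method combines known devices. The outer step is Haugazeau's [4, 10], with half-spaces obtained from approximate resolvents as in Solodov and Svaiter [28]; see also [22]. Retaining old half-spaces comes from the shrinking projection method [29]. The inner steps use Nesterov's dual extrapolation [21] and accumulative regularization [2, 15], which Ji, Lan and Zhu [11] apply to variational inequalities. The lower bounds use resisting oracles and the classical shift example [20, 23]. The new ingredient there is a scalar coupling that forces the two residuals to compete.

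## 2 Preliminaries

Under (A1), $\nabla f:E\to E^*$ is a norm-continuous bijection with norm-continuous inverse $\nabla f^*$; see [5, 33]. For a nonempty closed convex set $K$, the Bregman projection $P^f_Ku$ is the unique minimizer of $D_f(\cdot,u)$ on $K$.

**Lemma 2.1** [5]. *If $x=P_K^fu$, then $\langle\nabla f(u)-\nabla f(x),z-x\rangle\le0$ for all $z\in K$.*

The set $VI(C,A)$ is closed and convex by Minty's lemma. So is $F(T)$, because it equals the set of $q\in C$ that satisfy the inequality in (1.2) for all $x\in C$ (take $x=q$). Hence $P^f_\Omega u$ is well defined.

**Lemma 2.2.** *If (A1) holds, then some equivalent norm satisfies (A2). If $f$ is also strongly convex on bounded sets, one can take $s=2$.*

*Proof.* The function $g(x)=f(x)+f(-x)-2f(0)$ is convex, even, coercive, and Lipschitz on bounded sets. So $K=\{g\le1\}$ is the unit ball of an equivalent norm $|\cdot|$. If $x,y\in K$ have midpoint $z$, then
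$$f(x)+f(y)-2f(z)=D_f(x,z)+D_f(y,z).$$
Hence $g(z)\le1-v_f(K,\|x-y\|/2)$. Since $g$ is Lipschitz on $K$ and equals $1$ on its boundary, $1-|z|\ge c\,v_f(K,\|x-y\|/2)$ for a constant $c>0$.

Thus $|\cdot|$ is uniformly convex, with modulus of power type $2$ in the strongly convex case. In general, Pisier's theorem [24] gives an equivalent norm whose modulus has some power type $s\ge2$. By Xu [31], power type $s$ is equivalent to (A2). □

Renorming changes $L$, $r_A$ and $r_T$ only by bounded factors. Recall that every $j\in\partial h(x)$ satisfies $\langle j,x\rangle=\|x\|^s$ and $\|j\|=\|x\|^{s-1}$.

**Lemma 2.3.** *Assume (A2) and (A3). Let $\Phi=\iota_C+\psi+\mu h(\cdot-z)$, where $\psi:E\to\mathbb R$ is continuous and convex and $\mu>0$. Then*
$$\Phi(y)\ge\Phi(w)+\langle w^*,y-w\rangle+\mu\kappa h(y-w)\qquad\forall y\in E,\ w^*\in\partial\Phi(w).\tag{2.1}$$
*Moreover, $\Phi$ has a unique minimizer, and $A+\partial\Phi$ has a unique zero.*

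*Proof.* Inequality (2.1) follows from (A2) and the sum rule. The function $\Phi$ is coercive, convex and lower semicontinuous, so it has a minimizer. By [25], $A+N_C$ is maximal monotone, and so is its sum with the subdifferential of a continuous convex function. The operator $A+\partial\Phi$ is coercive by (2.1), hence surjective. Uniqueness follows from (2.1) in both cases. □

**Lemma 2.4.** *Assume (A1). Let $y\in C$, $t=r_T(y)$ and $\omega=\sup_{\|w\|\le t}\|\nabla f(y+w)-\nabla f(y)\|$. Then*
$$t\le2\|y-Ty\|,\qquad\|\nabla f(y)-\nabla f(Ty)\|\le2\omega,\qquad D_f(y,Ty)\le t\omega.$$

*Proof.* We may assume $g:=\nabla f(y)-\nabla f(Ty)\ne0$, so that $t>0$ and $D_f(y,Ty)=t\|g\|/2$. The first inequality follows from $D_f(y,Ty)\le\langle g,y-Ty\rangle$. For $\|w\|\le t$, identity (1.1) gives
$$0\le D_f(y+w,Ty)=D_f(y+w,y)+D_f(y,Ty)+\langle g,w\rangle\le t\omega+\tfrac t2\|g\|+\langle g,w\rangle.$$
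Minimizing over $w$ gives $\|g\|\le2\omega$, and the third inequality follows. □

**Lemma 2.5.** *Assume (A1). For $x\in E$, a unit functional $\varphi\in E^*$ and $d>0$, there are $x'\in E$ and $t>0$ such that*
$$\nabla f(x)-\nabla f(x')=t\varphi,\qquad D_f(x,x')=td.$$

*Proof.* Put $x_t=\nabla f^*(\nabla f(x)-t\varphi)$. The ratio $D_f(x,x_t)/t$ is continuous for $t>0$. It is at most $\|x-x_t\|$, so it tends to $0$ as $t\to0$. By (1.1), it is at least $\langle\varphi,x-z\rangle-D_f(z,x)/t$ for every $z$, so it tends to $\infty$ as $t\to\infty$. Hence it takes the value $d$. □

**Lemma 2.6.** *Let $Y$ be an infinite-dimensional reflexive space and $d\in\mathbb N$. There is a linear map $Q:Y\to\ell_2^d$ with $\|Q\|\le1$ such that every $\xi$ has a preimage of norm at most $2\|\xi\|$.*

*Proof.* Dvoretzky's theorem [9] gives a linear map $V:\ell_2^d\to Y^*$ with $\frac12\|\xi\|\le\|V\xi\|\le\|\xi\|$. Take $Q=V^*$ and apply the Hahn–Banach theorem. □

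## 3 Main Results

Put $m=s/(1+\nu)$. Up to Theorem 3.5, the letter $c$ denotes constants that depend only on $s$, $\kappa$ and $\nu$.

We begin with an extragradient routine. Let $\Phi$ be as in Lemma 2.3, with $z\in C$. Given $r>0$ and $k\in\mathbb N$, put
$$\ell=rk^{-1/s},\qquad\lambda=\frac{\kappa\ell^{\,s-1-\nu}}{sL},\qquad\Psi_0=\iota_C+h(\cdot-z),\qquad w_0=z.$$
For $t=1,\dots,k$, define
$$\begin{cases}
y_t=\operatorname{argmin}\big\{\Psi_{t-1}+\lambda(\langle Aw_{t-1},\cdot\rangle+\Phi)\big\},\\
\Psi_t=\Psi_{t-1}+\lambda\big(\langle Ay_t,\cdot-y_t\rangle+\Phi-\Phi(y_t)\big),\\
w_t=\operatorname{argmin}\Psi_t.
\end{cases}\tag{3.1}$$
The output is $\mathrm{EG}(\Phi,z,r,k)=\frac1k\sum_{t=1}^ky_t\in C$. It costs $2k$ evaluations of $A$.

**Lemma 3.1.** *Assume (A2) and (A3). Let $z^*$ be the zero of $A+\partial\Phi$, and let $\theta\in(0,1)$. If*
$$k^{1/m}\ge\frac{2s}{\kappa^2\theta^s}\cdot\frac{Lr^\nu}{\mu r^{s-1}},$$
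*then $z'=\mathrm{EG}(\Phi,z,r,k)$ satisfies $\|z'-z^*\|\le\theta\max\{\|z-z^*\|,r\}$.*

*Proof.* The point $y_t$ minimizes $\Theta_t:=\Psi_t-\lambda\langle Ay_t-Aw_{t-1},\cdot-y_t\rangle$, and $\Theta_t(y_t)=\Psi_{t-1}(y_t)$. Applying (2.1) to $\Theta_t$ and to $\Psi_{t-1}$ gives
$$\Theta_t(w_t)\ge\Psi_{t-1}(w_{t-1})+\kappa h(y_t-w_{t-1})+\kappa h(w_t-y_t).$$
Let $b=\max\{\|y_t-w_{t-1}\|,\|w_t-y_t\|\}$. By (A3),
$$\Psi_t(w_t)-\Psi_{t-1}(w_{t-1})\ge\frac\kappa s\big(b^s-\ell^{\,s-1-\nu}b^{1+\nu}\big)\ge-\frac{\ell^s}s.$$
The last step follows by considering $b\ge\ell$ and $b<\ell$ separately. Summing over $t$ gives $\Psi_k(z^*)\ge\Psi_k(w_k)\ge-r^s/s$.

On the other hand, monotonicity and (2.1), with $-Az^*\in\partial\Phi(z^*)$, give
$$\langle Ay_t,y_t-z^*\rangle+\Phi(y_t)-\Phi(z^*)\ge\mu\kappa h(y_t-z^*).$$
By convexity of $h$, it follows that $\Psi_k(z^*)\le h(z^*-z)-\lambda k\mu\kappa\,h(z'-z^*)$. Therefore
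$$\lambda k\mu\kappa\,\|z'-z^*\|^s\le\|z-z^*\|^s+r^s.$$
Finally, $\lambda k\mu\kappa=\kappa^2\mu r^{s-1-\nu}k^{1/m}/(sL)\ge2\theta^{-s}$. □

The next lemma produces either a point near $x$ with small residual, or a half-space far from $x$ that contains $VI(C,A)$. Its cost depends on the chosen radius $\rho$, and not on the distance to a solution.

**Lemma 3.2.** *Assume (A2) and (A3). Given $x\in C$ and $\rho,\varepsilon>0$, one can compute $y\in C$ and $v\in Ay+N_C(y)$ such that at least one of the following holds:*

*(a) $\|y-x\|\le\rho$ and $\|v\|\le\varepsilon$;*

*(b) $\langle v,x-y\rangle>\frac\rho2\|v\|$.*

*The computation does not require $L$ and uses at most $c\big(1+(L\rho^\nu/\varepsilon)^m\big)$ evaluations of $A$.*

*Proof.* **Step 1: the procedure for known $L$.** Put
$$q=\frac{4^{1-s}}9,\quad\theta=q^{2/\nu},\quad\mu=\frac\varepsilon{2\rho^{s-1}},\quad r_i=\theta^i\rho,\quad\mu_i=\mu\Big(\frac q{\theta^{s-1}}\Big)^i.$$
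Then $\theta\le q<1/6$ and
$$\Gamma_i:=\frac{Lr_i^\nu}{\mu_ir_i^{s-1}}=q^i\,\frac{2L\rho^\nu}\varepsilon.$$
Let $S$ be the least positive integer with $\Gamma_S\le\kappa/s$, and let $k_i=\lceil(2s\Gamma_i/(\kappa^2\theta^s))^m\rceil$. Starting from $z_0=x$, define
$$\begin{cases}
\Phi_i=\iota_C+\sum_{l=0}^i\mu_lh(\cdot-z_l),&0\le i\le S,\\
z_{i+1}=\mathrm{EG}(\Phi_i,z_i,r_i,k_i),&0\le i<S,\\
y=\operatorname{argmin}\{\langle Az_S,\cdot\rangle+\Phi_S\}.
\end{cases}\tag{3.2}$$
The optimality condition for $y$ provides $j_i\in\partial h(y-z_i)$ such that
$$v:=Ay-Az_S-\sum_{i=0}^S\mu_ij_i\in Ay+N_C(y).$$
Since $\Gamma_i$ decreases geometrically, the number of evaluations is at most $2+2\sum_{i<S}k_i\le c(1+\Gamma_0^m)$.

**Step 2: distance estimates.** Let $z_i^*$ be the zero of $A+\partial\Phi_i$, and put $d=\max\{\|x-z_0^*\|,\rho\}$.

For $i<S$, there is $j\in\partial h(z^*_{i+1}-z_{i+1})$ with $-\mu_{i+1}j\in(A+\partial\Phi_i)(z^*_{i+1})$. Monotonicity gives $\langle j,z_i^*-z^*_{i+1}\rangle\ge0$. The subgradient inequality for $h$ then yields
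$$\|z_{i+1}-z_{i+1}^*\|\le\|z_{i+1}-z_i^*\|.$$
By Lemma 3.1 and induction,
$$\|z_i-z_i^*\|\le\theta^id\quad(i\le S),\qquad\|z_{i+1}-z_i^*\|\le\theta^{i+1}d\quad(i<S).\tag{3.3}$$
Since $d\ge\rho$, $\nu\le s-1$ and $\Gamma_S\le\kappa/s$, we also have
$$L(\theta^Sd)^\nu\le\frac\kappa s\,\mu_S(\theta^Sd)^{s-1}.\tag{3.4}$$

Now $-Az_S\in\partial\Phi_S(y)$ and $-Az_S^*\in\partial\Phi_S(z_S^*)$. Using (2.1) twice, we obtain
$$\frac{2\kappa\mu_S}s\|y-z_S^*\|^s\le\langle Az_S^*-Az_S,y-z_S^*\rangle\le L(\theta^Sd)^\nu\|y-z_S^*\|.$$
By (3.4), $\|y-z_S^*\|\le\theta^Sd$, and so $\|y-z_S\|\le2\theta^Sd$. By (3.3), $\|z_{i+1}-z_i\|\le(1+\theta)\theta^id$. Backward induction gives
$$\|y-z_i\|\le2\theta^id\qquad(0\le i\le S).\tag{3.5}$$
In particular,
$$\|x-z_0^*\|\le\|x-y\|+\|y-z_1\|+\|z_1-z_0^*\|\le\|x-y\|+d/2.$$
Hence $d\le2b$, where $b=\max\{\|y-x\|,\rho\}$.

**Step 3: the alternative.** By (3.4) and (3.5),
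$$\mu_i\|j_i\|\le q^i\mu(2d)^{s-1},\qquad\|Ay-Az_S\|\le q^S\mu(2d)^{s-1}.$$
Since $S\ge1$, it follows that
$$\|v+\mu j_0\|\le3q\mu(4b)^{s-1}=\tfrac13\mu b^{s-1}.\tag{3.6}$$
As $j_0\in\partial h(y-x)$, we get $\|v\|\le\frac43\mu b^{s-1}$.

If $\|y-x\|\le\rho$, then $\|v\|\le\frac23\varepsilon$, and (a) holds. Otherwise $b=\|y-x\|>\rho$, and (3.6) gives
$$\langle v,x-y\rangle\ge\tfrac23\mu b^s>\tfrac23\mu b^{s-1}\rho\ge\tfrac\rho2\|v\|,$$
which is (b).

**Step 4: unknown $L$.** Run Step 1 with the trial constants $L'=2^l\varepsilon/\rho^\nu$, $l=0,1,\dots$, and stop as soon as (a) or (b) holds. Each run is well defined, returns $v\in Ay+N_C(y)$, and costs at most $c2^{lm}$ evaluations. A run with $L'\ge L$ succeeds. So the last index satisfies $2^l\le\max\{1,2L\rho^\nu/\varepsilon\}$, and summing the costs proves the bound. □

We now state the method. It runs in phases $j=1,2,\dots$, with tolerances $\varepsilon_j,\delta_j>0$.

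**Algorithm 3.3.** Fix $u\in E$ and put $\rho_j=(1-\eta)\delta_j/4$. Start with $j=1$, $C_1=C$ and $x_1=P_C^fu$. At iteration $n$, in phase $j$, obtain $(y_n,v_n)$ from Lemma 3.2 with the data $(x_n,\rho_j,\varepsilon_j)$. Put
$$W_n=\{z\in E:\langle\nabla f(u)-\nabla f(x_n),z-x_n\rangle\le0\}.$$

1. If (a) fails, put $H_n=\{z:\langle v_n,z-y_n\rangle\le0\}$.
2. If (a) holds and $r_T(y_n)>\delta_j$, put
$$H_n=\{z:\langle\nabla f(y_n)-\nabla f(Ty_n),y_n-z\rangle\ge(1-\eta)D_f(y_n,Ty_n)\}.$$
3. If (a) holds and $r_T(y_n)\le\delta_j$, output $\hat y_j=y_n$. Put $C_{j+1}=C_j\cap W_n$ and $x_{n+1}=x_n$, and begin phase $j+1$.

In cases 1 and 2, remain in phase $j$ and put $x_{n+1}=P^f_{C_j\cap W_n\cap H_n}u$.

We write
$$\bar x=P^f_\Omega u,\qquad\Delta=D_f(\bar x,u),\qquad B=\{z\in E:D_f(z,u)\le\Delta\}.$$
The set $B$ is bounded by strong coercivity.

**Lemma 3.4.** *Assume (A1)–(A4). Then Algorithm 3.3 is well defined, $\{x_n\}\subset B$, and $\{D_f(x_n,u)\}$ is nondecreasing. In cases 1 and 2,*
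$$\|x_{n+1}-x_n\|\ge\rho_j/2,\qquad D_f(x_{n+1},x_n)\le D_f(x_{n+1},u)-D_f(x_n,u).\tag{3.7}$$
*Every phase is finite.*

*Proof.* In case 1, every $q\in\Omega$ satisfies
$$\langle v_n,y_n-q\rangle\ge\langle Ay_n,y_n-q\rangle\ge\langle Aq,y_n-q\rangle\ge0.$$
So $\Omega\subset H_n$. In case 2 this inclusion is (1.2).

If $x_n=P^f_Ku$ for a closed convex set $K$ with $\Omega\subset K\subset C$, then $x_n\in B$, and $\Omega\subset W_n$ by Lemma 2.1. By induction, all the sets $C_j$, $W_n$ and $H_n$ contain $\Omega$, and every $x_n$ has this form. By (1.1),
$$D_f(z,x_n)\le D_f(z,u)-D_f(x_n,u)\qquad\forall z\in W_n.\tag{3.8}$$
Since $x_{n+1}\in W_n$, this gives the monotonicity and the second part of (3.7).

In case 1, alternative (b) holds. Hence
$$\langle v_n,x_n-x_{n+1}\rangle\ge\langle v_n,x_n-y_n\rangle>\tfrac{\rho_j}2\|v_n\|.$$
In case 2, we have $\|y_n-x_{n+1}\|\ge(1-\eta)r_T(y_n)/2>2\rho_j$, while $\|y_n-x_n\|\le\rho_j$. This proves the first part of (3.7) in both cases.

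Consequently phase $j$ has at most $1+\Delta/v_f(B,\rho_j/2)$ iterations. □

We can now prove the convergence theorem.

**Theorem 3.5.** *Assume (A1)–(A4), and let $\varepsilon_j\to0$ and $\delta_j\to0$. Then Algorithm 3.3 has the following properties.*

*(i) Each $\hat y_j$ is an $(\varepsilon_j,\delta_j)$-solution. Both $\{x_n\}$ and $\{\hat y_j\}$ converge strongly to $P^f_\Omega u$.*

*(ii) Suppose that $D_f(y,x)\ge\alpha\|y-x\|^s$ for all $x,y\in B$, with $\alpha>0$. Let $R\ge\max\{(\Delta/\alpha)^{1/s},\delta_j\}$. Then the numbers of evaluations of $T$ and $A$ in phase $j$ satisfy*
$$N_T\le c\Big(\frac R{(1-\eta)\delta_j}\Big)^s,\qquad N_A\le c\Big(\frac R{(1-\eta)\delta_j}\Big)^s+c\Big(\frac{LR^{1+\nu}}{(1-\eta)\varepsilon_j\delta_j}\Big)^{s/(1+\nu)},$$
*where $c$ depends only on $s$, $\kappa$ and $\nu$. The algorithm uses none of $L$, $\alpha$ and $R$.*

*Proof.* (i) The first assertion follows from the test in case 3.

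Let $n_j$ be the last iteration of phase $j$. All later iterates lie in $W_{n_j}$. By (3.8),
$$\sup_{n\ge n_j}D_f(x_n,x_{n_j})\le\lim_{n\to\infty}D_f(x_n,u)-D_f(x_{n_j},u)\longrightarrow0\qquad(j\to\infty).$$
Total convexity on $B$ shows that $\{x_n\}$ is a Cauchy sequence. Let $z\in C\cap B$ be its limit. Since $\|\hat y_j-x_{n_j}\|\le\rho_j$, also $\hat y_j\to z$.

For every $w\in C$,
$$\langle A\hat y_j,w-\hat y_j\rangle\ge\langle v_{n_j},w-\hat y_j\rangle\ge-\varepsilon_j\|w-\hat y_j\|.$$
Letting $j\to\infty$ gives $z\in VI(C,A)$.

Since $r_T(\hat y_j)\to0$ and $\nabla f$ is continuous at $z$, Lemma 2.4 gives $\nabla f(T\hat y_j)\to\nabla f(z)$. Hence $T\hat y_j\to z$, and $Tz=z$ because $T$ is fixed-point closed. Thus $z\in\Omega$ and $D_f(z,u)\le\Delta$, which forces $z=\bar x$.

(ii) By (3.7), every iteration of phase $j$ except the last raises $D_f(x_n,u)$ by at least $\alpha(\rho_j/2)^s$. So the phase has at most
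$$1+(2R/\rho_j)^s\le2(2R/\rho_j)^s$$
iterations. Each uses at most one value of $T$ and, by Lemma 3.2, at most $c(1+(L\rho_j^\nu/\varepsilon_j)^m)$ values of $A$. Since $s=m(1+\nu)$,
$$\Big(\frac R{\rho_j}\Big)^s\Big(\frac{L\rho_j^\nu}{\varepsilon_j}\Big)^m=\Big(\frac{LR^{1+\nu}}{\varepsilon_j\rho_j}\Big)^m.$$
Substituting $\rho_j=(1-\eta)\delta_j/4$ completes the proof. □

For a prescribed pair $(\varepsilon,\delta)$, the first phase with $\varepsilon_1=\varepsilon$ and $\delta_1=\delta$ suffices. Geometric tolerances give rates along a single strongly convergent sequence.

**Corollary 3.6.** *Assume (A1)–(A4) and the growth condition on $D_f$ in Theorem 3.5(ii). Let $0<b\le1/s$ and $a=(1+\nu)/s-b$, and take $\varepsilon_j=2^{-aj}$ and $\delta_j=2^{-bj}$. For large $N$, let $y^{(N)}$ be the last output obtained within $N$ evaluations of $A$ and $T$. Then*
$$y^{(N)}\to P^f_\Omega u,\qquad r_A(y^{(N)})=O(N^{-a}),\qquad r_T(y^{(N)})=O(N^{-b}).$$

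*Proof.* Phase $j$ costs $O(2^{bsj}+2^{(a+b)mj})=O(2^j)$ evaluations. So at least $\log_2N-O(1)$ phases are completed within $N$ evaluations. □

We turn to lower bounds, with $C=E$. A *deterministic method* knows $E$, $f$, $u$, the tolerances and the constants of the problem class. It learns about $A$ and $T$ through their values. Each query point, and the returned point, may be an arbitrary function of the previous answers.

**Lemma 3.7.** *Let $P$ be a linear projection on $E$ with $\|P\|\le2$ and infinite-dimensional range $Y$. Let $x_0\in E$ and $\varphi\in E^*$ have norm one, with $Px_0=0$, $\varphi(x_0)=1$ and $\varphi|_Y=0$. Let $u\in E$ and $L,R,\varepsilon,\delta>0$, and let $N$ be an integer. Suppose that*
$$\varepsilon\le L\delta/2,\qquad1\le N\le2^{-15}\frac{LR^2}{\varepsilon\delta}.$$
*For every deterministic method that uses at most $N$ values of $A$, there is $A:E\to E^*$ such that:*

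*(i) $\langle Ax-Ax',x-x'\rangle\ge\|Ax-Ax'\|^2/L$ for all $x,x'$, so $A$ is monotone and $L$-Lipschitz;*

*(ii) $A$ has a zero in $u+Y$ at distance at most $R$ from $u$;*

*(iii) the returned point $y$ satisfies $\|Ay\|>\varepsilon$ or $|\varphi(y-u)|>\delta$.*

*Proof.* Put $n=N+1$. Apply Lemma 2.6 to $Y$ with $d=3n$, and compose the resulting map with $P/2$. We obtain $Q:E\to\ell_2^{3n}$ with $\|Q\|\le1$ and $Qx_0=0$, such that every $\xi$ has a preimage in $Y$ of norm at most $4\|\xi\|$. Put
$$r=\frac R4,\quad\gamma=1-\frac1{2n},\quad\beta=\frac r{\sqrt{2n}},\quad a=\frac L4,\quad b=\frac\varepsilon{2\delta}\le\frac L4.$$

Let $e_1,\dots,e_{2n}$ be orthonormal vectors in $\ell_2^{3n}$, to be chosen later. Define
$$U\xi=\sum_{i<2n}\langle\xi,e_i\rangle e_{i+1},\qquad G\xi=\xi-\gamma U\xi-\beta e_1,\qquad\xi^*=\beta\sum_{i=1}^{2n}\gamma^{i-1}e_i.$$
Then $G\xi^*=0$ and $\|\xi^*\|\le r$. Let $\chi(\xi)=\min\{1,4\|\xi-\xi^*\|/r\}$. Since $\gamma^{2n-1}\ge\exp(-1)$, the last $n$ terms of $\xi^*$ form a vector of norm at least $\exp(-1)r/\sqrt2>r/4$. Therefore
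$$\xi\perp e_{n+1},\dots,e_{2n}\quad\Longrightarrow\quad\chi(\xi)=1.\tag{3.9}$$
Writing $\xi=Q(x-u)$, define
$$g(x)=b\,\varphi(x-u)+2\varepsilon\chi(\xi),\qquad Ax=aQ^*G\xi+g(x)\varphi.\tag{3.10}$$

(i) For $x,x'\in E$, put $\zeta=Q(x-x')$, $w=\zeta-\gamma U\zeta$, $\tau=\varphi(x-x')$ and $\sigma=g(x)-g(x')$. From $\|\zeta-w\|\le\gamma\|\zeta\|$ we get
$$2\langle w,\zeta\rangle\ge\|w\|^2+\frac{\|\zeta\|^2}{2n}.$$
Also $|\sigma-b\tau|\le8\varepsilon\|\zeta\|/r$, so
$$2b\sigma\tau\ge\sigma^2-(\sigma-b\tau)^2\ge\sigma^2-\frac{64\varepsilon^2}{r^2}\|\zeta\|^2.$$
The bound on $N$ gives $2n\le4N\le abr^2/(64\varepsilon^2)$. Hence the terms in $\|\zeta\|^2$ have a nonnegative sum in the following estimate:
$$\langle Ax-Ax',x-x'\rangle=a\langle w,\zeta\rangle+\sigma\tau\ge\frac{a\|w\|^2}2+\frac{\sigma^2}{2b}\ge\frac{(a\|w\|+|\sigma|)^2}{2a+2b}\ge\frac{\|Ax-Ax'\|^2}L.$$

(ii) Choose $z\in Y$ with $Qz=\xi^*$ and $\|z\|\le4r=R$. Then $A(u+z)=0$.

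(iii) We choose the vectors $e_i$ while the method runs, and treat the returned point as a final query. There are at most $n$ queries. At the $k$th query $x_k$, put $\xi_k=Q(x_k-u)$, and choose a unit vector $e_k$ orthogonal to $\xi_1,\dots,\xi_k$ and $e_1,\dots,e_{k-1}$. Answer according to (3.10), using
$$U\xi_k=\sum_{i<k}\langle\xi_k,e_i\rangle e_{i+1},\qquad\chi(\xi_k)=1.\tag{3.11}$$
This answer involves only $e_1,\dots,e_k$.

After the last query, choose the remaining $e_i$ orthonormal and orthogonal to all the $\xi_k$ and all the earlier $e_i$. This is possible in dimension $3n$. Then $\xi_k\perp e_i$ for $i\ge k$. Together with (3.9), this shows that (3.11) is correct for the completed operator. So all the answers were true values of $A$.

Finally, if $|\varphi(y-u)|\le\delta$, then
$$\|Ay\|\ge\langle Ay,x_0\rangle=g(y)\ge2\varepsilon-b\delta>\varepsilon.\qquad\square$$

**Definition 3.8.** For $C=E$ and fixed $f$ and $u$, let $\mathcal P(L,R)$ be the class of pairs $(A,T)$ that satisfy (A3) with $\nu=1$ and (A4) with $\eta=0$, and for which $\operatorname{dist}(u,\Omega)\le R$.

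**Theorem 3.9.** *Let $E$ be infinite-dimensional and assume (A1). Suppose that a deterministic method returns an $(\varepsilon,\delta)$-solution for every pair in $\mathcal P(L,R)$.*

*(i) In the worst case it uses at least $\lfloor R^2/(4\delta^2)\rfloor$ values of $T$, even if $A=0$.*

*(ii) If $\varepsilon\le L\delta/2$, then in the worst case it uses at least $\lfloor2^{-15}LR^2/(\varepsilon\delta)\rfloor$ values of $A$, even if $T$ is a fixed mapping known in advance.*

*Proof.* (i) Let $N=\lfloor R^2/(4\delta^2)\rfloor\ge1$ and $A=0$. Suppose that the method always uses fewer than $N$ values of $T$. Counting the returned point as a query, there are at most $N$ distinct queries $x_k$. Let $\varphi_1,\dots,\varphi_N$ be the coordinates of a map $Q:E\to\ell_2^N$ from Lemma 2.6. Then $0<\|\varphi_k\|\le1$.

At the query $x_k$, choose a sign $\sigma_k$ with $\sigma_k\varphi_k(x_k-u)\ge0$, and put $\psi_k=\sigma_k\varphi_k/\|\varphi_k\|$. By Lemma 2.5 we can answer with a point $Tx_k$ such that
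$$\nabla f(x_k)-\nabla f(Tx_k)=t_k\psi_k,\qquad D_f(x_k,Tx_k)=t_k\delta,\qquad t_k>0.$$
Then $r_T(x_k)=2\delta$, so the returned point is not an $(\varepsilon,\delta)$-solution.

It remains to show that, at every stage, these answers extend to a member of the class. Choose any unused signs arbitrarily. There is $q\in E$ with $\sigma_k\varphi_k(q-u)=-\delta$ for all $k$ and $\|q-u\|\le2\delta\sqrt N\le R$. Then $\psi_k(x_k-q)\ge\delta$, and in particular $q\ne x_k$.

Put $Tx=q$ at all points other than the $x_k$. Then $F(T)=\{q\}$. Inequality (1.2) with $\eta=0$ holds at $x_k$ because $\psi_k(x_k-q)\ge\delta$. It holds elsewhere because $\langle\nabla f(x)-\nabla f(q),x-q\rangle\ge D_f(x,q)$. A sequence along which $x-Tx\to0$ eventually avoids the finitely many $x_k$, and so converges to $q$. Thus $T$ is fixed-point closed.

(ii) Choose $x_0$ and $\varphi$ of norm one with $\varphi(x_0)=1$. Let $Px=x-\varphi(x)x_0$, so that $Y=\ker\varphi$. Put $Tx=x$ on $u+Y$. At any other $x$, define $Tx$ by Lemma 2.5, with the functional $\operatorname{sign}(\varphi(x-u))\,\varphi$ and $d=|\varphi(x-u)|$.

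Then $F(T)=u+Y$, inequality (1.2) holds with equality for $\eta=0$, and $r_T(x)=2|\varphi(x-u)|$. By Lemma 2.4, $|\varphi(x-u)|\le\|x-Tx\|$, so $T$ is fixed-point closed. Every operator (3.10) therefore forms, with this $T$, a pair in $\mathcal P(L,R)$. Lemma 3.7 gives the result. □

In a Hilbert space with $f=\frac12\|\cdot\|^2$, the mapping in (ii) is the reflection in a hyperplane. So the factor $1/\delta$ is not caused by any irregularity of $T$.

**Corollary 3.10.** *Let $E$ be infinite-dimensional. Let $f$ satisfy (A1) and be strongly convex on bounded sets. For $\varepsilon>0$ and $0<\delta\le R/2$, the least worst-case number of evaluations with which a deterministic method finds an $(\varepsilon,\delta)$-solution on $\mathcal P(L,R)$ is*
$$\Theta\Big(\frac{R^2}{\delta^2}+\frac{LR^2}{\varepsilon\delta}\Big).$$
*The constants depend only on $E$, $f$, $u$ and $R$. They are absolute in a Hilbert space with $f=\frac12\|\cdot\|^2$. If $\varepsilon\le L\delta/2$ and $\varepsilon\delta\le2^{-15}LR^2$, Algorithm 3.3 has optimal order for $A$ and for $T$ separately.*

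*Proof.* By Lemma 2.2 we may run the algorithm in an equivalent norm with $s=2$, after rescaling the tolerances by constants. On $\mathcal P(L,R)$ we have $\Delta\le\sup_{\|z-u\|\le R}D_f(z,u)$. So the sets $B$ lie in one bounded set, and one constant $\alpha$ serves for the whole class. Theorem 3.5(ii) gives the upper bound. In the Hilbert case, $\kappa=1$, $\alpha=\frac12$ and $\Delta\le R^2/2$.

The lower bound follows from Theorem 3.9. If $\varepsilon>L\delta/2$, part (i) of that theorem suffices, because then $LR^2/(\varepsilon\delta)<2R^2/\delta^2$. □

**Remark 3.11.** The bounds count values of $A$ and $T$ only, and the constants have not been optimized. In a Hilbert space with $s=2$, each minimization in (3.1) and (3.2) is one metric projection onto $C$. In other spaces it minimizes over $C$ a linear function plus a sum of powers of norms, and needs no further values of $A$ or $T$. The outer projection in phase $j$ involves $C$ and at most $j+1$ half-spaces. We do not claim optimality for $s>2$, for $\nu<1$, or among randomized methods.

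## 4 Applications

For one nonexpansive mapping on a Hilbert space, Halpern's iteration reaches residual $\varepsilon$ with $O(R/\varepsilon)$ evaluations [16, 26]. We now determine the corresponding order for two mappings.

**Theorem 4.1.** *Let $H$ be a real Hilbert space, $u\in H$ and $0<\varepsilon\le\delta\le R$. Consider nonexpansive mappings $T_1,T_2:H\to H$ with a common fixed point within distance $R$ of $u$. A point $y$ with*
$$\|y-T_1y\|\le\varepsilon,\qquad\|y-T_2y\|\le\delta$$
*can be found with $O(R^2/(\varepsilon\delta))$ evaluations, where the constant is absolute. If $H$ is infinite-dimensional, every deterministic method needs at least $\lfloor2^{-14}R^2/(\varepsilon\delta)\rfloor$ values of $T_1$ in the worst case, even if $T_2$ is the projection onto a known hyperplane.*

*Proof.* For the upper bound, apply Theorem 3.5 with $f=\frac12\|\cdot\|^2$, $C=H$, $A=I-T_1$, $L=2$, $T=T_2$ and $\eta=0$.

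For the lower bound, apply Lemma 3.7 with $L=2$ and with $P$ the orthogonal projection onto $Y=\ker\varphi$. By part (i) of that lemma, $T_1=I-A$ is nonexpansive. Let $T_2$ be the projection onto $u+Y$, so that $\|y-T_2y\|=|\varphi(y-u)|$. Parts (ii) and (iii) give the claim. □

Taking $\varepsilon=\delta$ shows that, in infinite dimensions, the optimal deterministic worst-case rate for $\max_i\|y-T_iy\|$ has order $R/\sqrt N$.

Next we measure the fixed point error in $\ell_p$ by $\|y-Ty\|$. The optimal exponent then depends on $p$.

**Theorem 4.2.** *Let $1<p\le2$, $E=\ell_p$, $f=\frac1p\|\cdot\|^p$ and $u=(1,0,0,\dots)$. For sufficiently small $\delta>0$ and $0<\varepsilon\le\delta^{2/p}$, the least worst-case number of evaluations with which a deterministic method finds $y$ with $\|Ay\|\le\varepsilon$ and $\|y-Ty\|\le\delta$ on $\mathcal P(1,1)$ is*
$$\Theta\big(\varepsilon^{-1}\delta^{-2/p}\big).$$
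*The constants and the threshold for $\delta$ depend only on $p$.*

*Proof.* Let $g(t)=|t|^p/p$ and $p'=p/(p-1)$.

*Upper bound.* The norm satisfies (A2) with $s=2$ and $\kappa=p-1$; see [3]. For real $a\ne b$,
$$D_g(b,a)\ge\tfrac{p-1}2(|a|+|b|)^{p-2}(b-a)^2,\qquad|g'(a)-g'(b)|\le2|a-b|^{p-1}.$$
Summing over coordinates and using Hölder's inequality, we obtain, for $x\ne y$,
$$D_f(y,x)\ge\frac{(p-1)\|y-x\|^2}{2(\|x\|+\|y\|)^{2-p}},\qquad\|\nabla f(x)-\nabla f(y)\|\le2\|x-y\|^{p-1}.\tag{4.1}$$
So $f$ satisfies (A1) and is strongly convex on bounded sets. By Lemma 2.4, $D_f(y,Ty)\le2r_T(y)^p$.

For $\delta_1\le1$, the first output $y$ of Algorithm 3.3 lies in a bounded set that depends only on $p$. The first inequality in (4.1) then bounds $Ty$, and gives $\|y-Ty\|\le K_p\delta_1^{p/2}$ with $K_p$ depending only on $p$. Take $\varepsilon_1=\varepsilon$ and $\delta_1=(\delta/K_p)^{2/p}$. By Theorem 3.5(ii), the cost is
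$$O\big(\delta^{-4/p}+\varepsilon^{-1}\delta^{-2/p}\big)=O\big(\varepsilon^{-1}\delta^{-2/p}\big).$$

*Lower bound.* Put $k=(2p')^{-1/2}$. For $x=(x_1,x_2,\dots)$, let $\sigma(x)=1$ if $x_1\ge1$ and $\sigma(x)=-1$ otherwise. Define
$$Tx=\big(1-k\sigma(x)|x_2|^{p/2},\,0,\,x_3,\,x_4,\dots\big).$$
Let $P$ be the projection that sets the first two coordinates to zero, and let $Y$ be its range. Then $F(T)=u+Y$ and
$$\|x-Tx\|\ge|x_1-1|+k|x_2|^{p/2}.\tag{4.2}$$
Hence $T$ is fixed-point closed.

For real $t$, we have $D_g(1,t)\le(t-1)(g'(t)-1)\le2(t-1)^2$ and $D_g(0,t)=|t|^p/p'$. So, for $q\in F(T)$,
$$D_f(q,Tx)-D_f(q,x)\le2k^2|x_2|^p-|x_2|^p/p'=0.$$
Thus $T$ is $(0,0)$-Bregman demigeneralized.

By (4.2), $\|y-Ty\|\le\delta$ implies $|y_2|\le\delta':=(2p')^{1/p}\delta^{2/p}$. Since $(2p')^{1/p}\ge2$, we have $\varepsilon\le\delta'/2$. Apply Lemma 3.7 with $\delta'$ in place of $\delta$, with $L=R=1$ and $\varphi(x)=x_2$, and with the second unit vector as $x_0$. It shows that at least $\lfloor2^{-15}/(\varepsilon\delta')\rfloor$ evaluations are needed. □

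## 5 Examples

We close with three analytic examples that compare our hypotheses with those of [1].

**Example 5.1.** Scheme (1.3) can fail without a closedness assumption. Let $E=C=\mathbb R$, $f(x)=x^2/2$ and $A=0$. Put $Tx=0$ for $x\le1$ and $Tx=(x+1)/2$ for $x>1$. Then $|Tx|\le|x|$ and $\Omega=F(T)=\{0\}$, so $T$ is $(0,0)$-Bregman demigeneralized. If $x_0=x_1=u=2$, all iterates of (1.3) remain in $(1,\infty)$, and they cannot converge to $0$.

**Example 5.2.** Fixed-point closedness is strictly weaker than demiclosedness. In $\ell_2$, with unit vectors $e_n$ and $f=\frac12\|\cdot\|^2$, put
$$g(x)=\min\Big\{1,\ \inf_{n\ge2}\big(\|x-e_1-e_n\|+1/n\big)\Big\},\qquad Tx=(1-g(x))x.$$
The function $g$ is continuous. It is positive because the points $e_1+e_n$ are uniformly separated. So $T$ is continuous and $(0,0)$-Bregman demigeneralized, with $F(T)=\{0\}$, and it is allowed in Theorem 3.5. However, $e_1+e_n\rightharpoonup e_1\notin F(T)$, while $(I-T)(e_1+e_n)\to0$.

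**Example 5.3.** Let $E=L^p[0,1]$ with $2<p<\infty$. This space does not have cotype $2$, so no equivalent norm satisfies (A2) with $s=2$. By Lemma 2.2, no function satisfying (A1) is strongly convex, and the proof in [1] does not apply. On the other hand, $f=\frac1p\|\cdot\|^p$ satisfies (A1), and both (A2) and the growth condition of Theorem 3.5(ii) hold with $s=p$. For monotone Lipschitz $A$ and $T$ as in (A4), Corollary 3.6 gives strong convergence together with $r_A=O(N^{-a})$ and $r_T=O(N^{-b})$, whenever $a+b=2/p$ and $0<b\le1/p$.
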